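# Sharing Reruns in Black-box Selective Inference: Minimax Rates for Independent Gaussian Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box selective inference reruns the selection algorithm on perturbed data. The method of Liu, Markovic-Voronov and Taylor uses one batch of reruns for all selected parameters. We determine how far such sharing can go when the $s$ parameters have independent Gaussian estimates with unit variance.

Suppose that each interval must have conditional coverage $1-\alpha$ for every selection event. Allow $B$ reruns at adaptively chosen inputs, where $B$ exceeds a constant depending on $\alpha$. Measure average length in the worst case over the mean, on an algorithm that always returns the same model. The optimal length is then of order
$$1+\sqrt{s/(B\log B)}.$$
Bounded length therefore requires order $s/\log s$ reruns, and that many suffice. We also give matching bounds when a prescribed number of intervals may miss and when the selection probability is bounded below. In particular, a constant number of reruns gives bounded length if a fixed fraction of the intervals may miss.

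## 1 Introduction

Conditional selective inference corrects for data-driven choices by working with the law of the data given the selected model (Fithian et al., 2014; Lee et al., 2016). When the selection event has no usable description, it can still be explored by running the algorithm again on other inputs. Each rerun repeats an entire analysis, so the number of reruns is a natural measure of cost.

Markovic et al. (2019) perturb the data along a separate line for each selected parameter. Their cost is proportional to the number $s$ of parameters, and they suggest active learning as a way to save reruns. Liu et al. (2022) instead learn one selection probability from one batch of bootstrap samples and reuse it for every parameter. Their coverage theorem concerns a single parameter and assumes that this probability is estimated accurately. It does not say how large the batch must be.

Later methods learn transport maps (Liu and Panigrahi, 2025) or replay the algorithm on subsamples (Gunsilius et al., 2026). He and Liu (2026) compare the costs of particular samplers when selection is rare. The preprint *Coupled Replay* (arXiv:2612.43409) studies the number of replays needed to test a rarely reproduced hypothesis. Valid Monte Carlo tests with a finite budget are also well established (Besag and Clifford, 1989; Harrison, 2012; Carrington and Fearnhead, 2023). To our knowledge, no earlier work determines how the budget must grow with the number of parameters.

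This paper answers that question for independent Gaussian estimates. Let $e^{-\ell}$ be a lower bound on the selection probability, with $\ell=\infty$ allowed. The cost of having only $B$ reruns is governed by
$$\Delta=\min\left\{\ell,\ \frac{\sqrt{s\ell}}{B},\ \frac{s}{B\log B}\right\}.\tag{1}$$
Fix the confidence level, let $B$ exceed a constant, and measure length on an algorithm that always returns the same model. If each interval must have conditional coverage, the minimax squared length is of order $1+\Delta$. If instead fewer than $m\le s/2$ intervals may miss, it is of order $\log(s/m)+\Delta/m$. The lower bounds apply to every resampling scheme, learner and adaptive strategy.

Several ingredients come from elsewhere. Changing an algorithm only where it is not queried is the basic device in the black-box hardness results of Kim and Barber (2021) and Luo and Barber (2024). Our random threshold is the auxiliary variable of slice sampling (Neal, 2003). Our sparse signed perturbations resemble the count sketch (Charikar et al., 2002). The change of variables in their analysis is the usual one for importance sampling, as in Harrison (2012).

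The paper is organized as follows. Section 2 formulates the problem and describes the hard example. Section 3 gives a procedure that shares reruns. Section 4 states the matching bounds, and Section 5 draws their consequences. All proofs are in Appendix A.

## 2 Problem formulation

Let $\theta\in\mathbb R^s$, $s\ge2$, be the parameters attached to a model $M$. Throughout, we assume that before selection
$$\hat\theta\sim\mathcal N(\theta,I_s),$$
and that $M$ is selected exactly when $\hat\theta$ lies in an unknown Borel set $A$ of positive measure. Write $\mathbb P_{\theta,A}$ for probability conditional on $\hat\theta\in A$. For $\ell\in[1,\infty]$, let $\mathcal F_\ell$ be the class of pairs $(\theta,A)$ with $\mathbb P_\theta(\hat\theta\in A)\ge e^{-\ell}$.

This is the Gaussian model of Liu et al. (2022) with $\Sigma=I_s$, with their residual statistic and the algorithm's random seed held fixed. The algorithms in our lower bound depend on $\hat\theta$ alone and have only two outputs. Varying other inputs or seeing the full output would therefore not help against them.

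### 2.1 Procedures and guarantees

A *$B$-rerun procedure* observes $\hat\theta$ and an independent seed $\omega$. It chooses points $z_1,\dots,z_B\in\mathbb R^s$ one at a time and observes the labels $\mathbf 1\{z_b\in A\}$. Each point may depend on $\hat\theta$, $\omega$ and the earlier labels. The procedure then returns sets $C_1,\dots,C_s\subseteq\mathbb R$. All these maps are jointly measurable.

The nonparametric bootstrap of a Gaussian sample, followed by selection on the standardized mean, is a special case. The residuals are independent of the mean and can be included in $\omega$.

We consider two guarantees, each required for all $(\theta,A)\in\mathcal F_\ell$:
$$\mathbb P_{\theta,A}(\theta_j\notin C_j)\le\alpha\quad\text{for every }j,\tag{I}$$
$$\mathbb P_{\theta,A}\big(\#\{j:\theta_j\notin C_j\}\ge m\big)\le\alpha.\tag{S}$$
In (S), $m$ is an integer with $1\le m\le s/2$, and $m=1$ is simultaneous coverage. Under (I), we set $m=1$ in all formulas.

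With $|\cdot|$ denoting Lebesgue measure, define
$$\operatorname{Len}=\sup_\theta\ \mathbb E_{\theta,\mathbb R^s}\Big[\frac1s\sum_{j=1}^s|C_j|\Big].$$
When $A=\mathbb R^s$ there is no selection effect, and a statistician who knew $A$ would use classical intervals. Any excess in $\operatorname{Len}$ is thus caused by black-box access.

### 2.2 A first example — reporting after an omnibus test

Suppose that a study is reported only if a chi-squared test rejects, so that
$$A=\{z:\|z-c\|\ge R\}$$
for some unknown $c\in\mathbb R^s$ and $R\ge0$. We call these *omnibus rules*. They include $A=\mathbb R^s$.

Here is an informal account of why they are hard. Let $c$ differ from $\theta$ in one unknown coordinate, and let rejection be unlikely. Given a report, that coordinate of $\hat\theta$ is biased, and $\hat\theta$ lies just outside the ball. A step $v$ changes the squared distance to $c$ by $2\langle\hat\theta-c,v\rangle+\|v\|^2$.

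Short steps do not reach the ball, and long steps miss it because of the quadratic term. An intermediate step enters the ball only if it puts enough weight on the biased coordinate. Each step can do that for only a limited number of coordinates. With too few reruns, every label is therefore one, exactly as if there were no selection.

## 3 Sharing the reruns

The following procedure attains the optimal rates. It uses the constants
$$D=\frac{1200}{\alpha},\qquad K_1=\frac{2048}{\alpha},\qquad K_2=4\log\frac{512D}{\alpha}.$$

> **Algorithm 1 (Sparse shared reruns).**
> **Input:** $\hat\theta$, $B$, $m$, $\alpha$ and a half-length $t$.
> 1. Set $p=K_1/(Bm)$ and $\tau=K_2/t$.
> 2. Draw independent vectors $v_1,\dots,v_B$ with independent coordinates. Each coordinate equals $\tau$ or $-\tau$ with probability $p/2$ each, and equals $0$ otherwise.
> 3. Rerun the selection algorithm at $\hat\theta+v_1,\dots,\hat\theta+v_B$.
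> 4. If every rerun returns $M$, output $C_j=[\hat\theta_j-t,\hat\theta_j+t]$ for all $j$. Otherwise output $C_j=\mathbb R$ for all $j$.

For any $A$, the output is finite whenever $A$ contains the cube $\hat\theta+[-\tau,\tau]^s$.

The idea is that moving a badly estimated coordinate towards $\theta_j$ increases the Gaussian density. If such moves stay in $A$, then the points with a large error carry little of the mass of $A$.

The difficulty is that each rerun moves many other coordinates too, which typically lowers the density. A pointwise comparison of densities tolerates only $\|v_b\|^2=O(1)$. By averaging over the step, we can tolerate $\|v_b\|^2$ of order $\log B$, provided that a truncated average of likelihood ratios is bounded. The same $B$ labels certify this bound.

## 4 Theoretical analysis

With $\Delta$ as in (1), define $\rho>0$ by
$$\rho^2=\begin{cases}1+\Delta&\text{under (I)},\\ \log(s/m)+\Delta/m&\text{under (S)}.\end{cases}$$

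**Theorem 1 (Minimax length).** *For each $\alpha\in(0,1)$ there are positive constants $c$, $C$ and $B_0$, depending only on $\alpha$, such that the following holds in the model of Section 2. Let $s\ge2$ and $\ell\in[1,\infty]$, and fix either guarantee.*

*(a) If $B\ge2$, every $B$-rerun procedure that satisfies the guarantee on $\mathcal F_\ell$ has $\operatorname{Len}\ge c\rho$. This remains true if the guarantee is required only for omnibus rules.*

*(b) If $B\ge B_0$ and $t\ge C\rho$, Algorithm 1 satisfies the guarantee on all of $\mathcal F_\ell$ and has $\operatorname{Len}=2t$.*

Part (a) rests on a tradeoff between length and coverage that holds for all procedures, valid or not.

**Proposition 2 (Coverage under omnibus rules).** *Let $\delta\in(0,1/2)$, $B\ge2$, $1\le k\le s$ and $\ell\in[4\log(1/\delta),\infty]$. There is $c_\delta>0$, depending only on $\delta$, such that every $B$-rerun procedure satisfies*
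$$\inf\ \frac1k\sum_{j\in S}\mathbb P_{\theta,A}(\theta_j\in C_j)\ \le\ 5\delta+\frac{\operatorname{Len}}{c_\delta\sqrt{\Delta/k}}.$$
*The infimum is over sets $S$ of $k$ coordinates and pairs $(\theta,A)\in\mathcal F_\ell$ with $A$ an omnibus rule.*

## 5 Applications

### 5.1 The budget for intervals of classical order

Theorem 1 gives the following orders for the necessary and sufficient number of reruns, as $s\to\infty$ with $\alpha$ fixed.

| Guarantee | Selection probability | Required $\operatorname{Len}$ | Reruns |
|---|---|---|---|
| Individual | arbitrary | $O(1)$ | $s/\log s$ |
| Individual | at least $1/s$ | $O(1)$ | $\sqrt{s\log s}$ |
| Simultaneous | arbitrary | $O(\sqrt{\log s})$ | $s/\log^2s$ |

By the first row, sharing saves a factor of order $\log s$ over one rerun per parameter, and no more. By the second, the cost remains polynomial in $s$ even when selection is not exponentially rare.

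### 5.2 When every rerun returns the same model

If all labels equal one, the natural estimate of the selection probability is the constant one, which leads to the usual $z$-intervals. Consider any procedure that behaves this way, or more generally has bounded $\operatorname{Len}$. Proposition 2, with $k=1$ and $\delta$ arbitrarily small, shows that its worst-case individual coverage tends to **zero** whenever $\Delta\to\infty$. For $\ell=\infty$, this happens whenever $B=o(s/\log s)$.

### 5.3 Average coverage and individual coverage

Fix $q\in(0,1/2)$ and take $m=\lceil qs\rceil$ and $\ell=\infty$. With a constant number of reruns and a constant half-length, Algorithm 1 covers more than a fraction $1-q$ of the parameters with conditional probability at least $1-\alpha$. This holds for every selection event and all large $s$.

By Section 5.2, the same procedure has worst-case individual coverage tending to zero. The proportion of covering intervals, which is the coverage metric in the experiments of Liu et al. (2022), is therefore far cheaper to control than the coverage of each interval.

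## 6 Conclusion

For independent Gaussian estimates, the quantity (1) determines how far reruns can be shared among selected parameters, up to constants depending on $\alpha$. These constants are large and have not been optimized. Algorithm 1 serves to establish the rate, and we do not claim that it is efficient when some reruns change the model.

We have not treated correlated estimates or classes of smooth selection probabilities. In particular, the results do not contradict the theorem of Liu et al. (2022), which assumes fixed dimension, smoothness and an accurate learner.

## Appendix A: Proofs

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^s$ and $\varphi$ its density. Let $\Phi$ be the univariate standard normal distribution function.

### A.1 Proof of Proposition 2

Define $\varepsilon$, $\sigma$ and $t$ by
$$\varepsilon=\min\Big\{\frac{\delta}{4\log(B/\delta)},\ \frac12\sqrt{\frac\ell s}\Big\},\qquad\sigma^2=1+\varepsilon,\qquad kt^2=\min\Big\{\frac\ell8,\ \frac{\delta^2\varepsilon s}{4B}\Big\}.$$
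Then $\varepsilon\le1/2$, and $2t\ge c_\delta\sqrt{\Delta/k}$ for a suitable $c_\delta>0$.

**Step 1: a random omnibus rule.** Choose $S$ uniformly among sets of $k$ coordinates. Let $\mu_j$ be independent and uniform on $[-t,t]$ for $j\in S$, and zero otherwise. Put $\nu=\mathcal N(\mu,\sigma^2I_s)$ and
$$F(x)=\log\frac{d\nu}{d\gamma}(x)=\frac{\varepsilon}{2\sigma^2}\Big\|x+\frac\mu\varepsilon\Big\|^2+\text{const}.$$
Independently draw $g\sim\gamma$, $\eta\sim\operatorname{Exp}(1)$ and $\theta\sim\mathcal N(0,H^2I_s)$, where $H\ge1$ is chosen below. Set
$$X=\mu+\sigma g,\qquad a=F(X)-\eta,\qquad A=\theta+\{F\ge a\},\qquad\hat\theta=\theta+X.$$
The set $A$ is an omnibus rule. Given $(S,\mu)$, the pair $(X,a)$ has density
$$\varphi(x)e^{F(x)}\,e^{-(F(x)-a)}\mathbf 1\{F(x)\ge a\}=e^a\varphi(x)\mathbf 1\{F(x)\ge a\}.$$
Hence, given $(\theta,S,\mu,a)$, the law of $\hat\theta$ is exactly $\mathbb P_{\theta,A}$.

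**Step 2: the selection probability.** A Gaussian integral gives
$$\int e^{2F}d\gamma=(1-\varepsilon^2)^{-s/2}e^{\|\mu\|^2/(1-\varepsilon)}\le e^{s\varepsilon^2+2kt^2}\le e^{\ell/2}.$$
Since $X\sim\nu$ given $\mu$, with probability at least $1-\delta$ we have
$$\nu\{F\ge a\}\ge\nu\{x:F(x)\ge F(X)\}\ge\delta.$$
On that event, Cauchy–Schwarz gives $\gamma\{F\ge a\}\ge\delta^2e^{-\ell/2}\ge e^{-\ell}$. Thus $(\theta,A)\in\mathcal F_\ell$ with probability at least $1-\delta$. For $\ell=\infty$, membership is automatic.

**Step 3: fixed steps miss the ball.** For any $v\in\mathbb R^s$,
$$F(X+v)-F(X)=\langle\mu,v\rangle+\frac\varepsilon\sigma\langle g,v\rangle+\frac{\varepsilon}{2\sigma^2}\|v\|^2.$$
Fix $v_1,\dots,v_B$. We have $\mathbb E\langle\mu,v_b\rangle^2\le kt^2\|v_b\|^2/s$. By Chebyshev's inequality, the Gaussian tail bound and a union bound, with probability at least $1-2\delta$,
$$\langle\mu,v_b\rangle\ge-\|v_b\|\sqrt{\frac{kt^2B}{s\delta}},\qquad\langle g,v_b\rangle\ge-\|v_b\|\sqrt{2\log(B/\delta)}\qquad\text{for all }b.$$
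Minimize the resulting quadratic in $\|v_b\|$, and use $(x+y)^2\le2x^2+2y^2$ and $\sigma^2\le2$. This gives
$$F(X+v_b)-F(X)\ge-\frac{2kt^2B}{\varepsilon s\delta}-2\varepsilon\log\frac B\delta\ge-\delta.$$
Since $\mathbb P(\eta<\delta)\le\delta$, we conclude that
$$\mathbb P\big(F(X+v_b)\ge a\text{ for all }b\big)\ge1-3\delta.\tag{2}$$

**Step 4: adaptive steps.** Run the procedure on input $(z,\omega)$ and answer every query with the label one. Denote its queries by $z+v_b(z,\omega)$ and its outputs by $C_j^0(z,\omega)$. Let
$$\mathcal O(z)=\{F(X+v_b(z,\omega))\ge a\text{ for all }b\}.$$
On $\mathcal O(\hat\theta)$, induction on $b$ shows that the actual run coincides with this run at $z=\hat\theta$. The fraction of the coordinates in $S$ that are covered is therefore at most $f(\hat\theta)$, where
$$f(z)=\min\Big\{1,\ \mathbf 1_{\mathcal O(z)^c}+\frac1k\sum_{j\in S}\mathbf 1\{z_j-X_j\in C_j^0(z,\omega)\}\Big\}.$$

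The function $f$ is determined by $(\omega,S,\mu,g,\eta)$. Given these variables, $\hat\theta\sim\mathcal N(X,H^2I_s)$, which is within total variation distance $\|X\|/H$ of $\mathcal N(0,H^2I_s)$. Let $Z\sim\mathcal N(0,H^2I_s)$ be independent of everything else. For large $H$,
$$\mathbb Ef(\hat\theta)\le\mathbb Ef(Z)+\delta.$$

Given $(Z,\omega)$, the steps are fixed, so (2) applies. Given also $S$, each $X_j$ with $j\in S$ has density at most $1/(2t)$. Hence
$$\mathbb Ef(Z)\le3\delta+\frac1{2t}\,\mathbb E\Big[\frac1s\sum_j|C_j^0(Z,\omega)|\Big]\le3\delta+\frac{\operatorname{Len}}{2t}.$$
The last inequality holds because the law of $Z$ is a mixture of the laws $\mathcal N(\theta',I_s)$.

Let $\beta\le1$ be the infimum in the proposition. Steps 1 and 2 give $(1-\delta)\beta\le\mathbb Ef(\hat\theta)$. Therefore $\beta\le5\delta+\operatorname{Len}/(2t)$. ∎

### A.2 Proof of Theorem 1(a)

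We may assume that $\operatorname{Len}<\infty$.

**The classical term.** Take $A=\mathbb R^s$, $\theta\sim\mathcal N(0,H^2I_s)$ and $X=\hat\theta-\theta\sim\gamma$. As in Step 4, we may replace $\hat\theta$ by an independent $Z$, with an error in probability that vanishes as $H\to\infty$. Given $(Z,\omega)$, the coverage events $\{Z_j-X_j\in C_j^0\}$ are then independent. The $j$th has probability at most
$$1-2\Phi(-|C_j^0|/2)\le|C_j^0|/\sqrt{2\pi}.$$
Under either guarantee the expected fraction covered is at least $(1-\alpha)/2$. Hence $\operatorname{Len}\ge1-\alpha$.

Under (S), put $R=2\operatorname{Len}/(1-\alpha)$. With probability at least $(1+\alpha)/2$, the average of the $|C_j^0|$ is at most $R$. In that case at least $s/2$ of the sets have measure at most $2R$. The number of misses then has conditional mean at least $s\Phi(-R)$, and its variance is at most its mean.

If $s\Phi(-R)\ge Km$ with $K\ge4$, Chebyshev's inequality and (S) give
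$$\alpha\ge\frac{1+\alpha}2\Big(1-\frac4K\Big).$$
This is false for a large enough $K=K(\alpha)$. Thus $\Phi(-R)<Km/s$, which forces $R^2\ge\log(s/m)$ once $s/m$ exceeds a constant depending on $\alpha$. Together with $\operatorname{Len}\ge1-\alpha$, this gives $\operatorname{Len}^2\ge c\log(s/m)$ for all $m\le s/2$.

**The term involving $\Delta$.** Let $\delta=(1-\alpha)/20$. If $\ell<4\log(1/\delta)$, then $\Delta$ is bounded by a constant and the classical term suffices.

Otherwise apply Proposition 2, with $k=1$ under (I) and $k=2m$ under (S). Its left side is at least $(1-\alpha)/2$. Under (S) this holds because, with probability at least $1-\alpha$, more than half of any $2m$ given coordinates are covered. It follows that $\operatorname{Len}^2\ge c\Delta/m$. Only omnibus rules were used. ∎

### A.3 Proof of Theorem 1(b)

By translation, take $\theta=0$. Let $X\sim\gamma$ be unconditioned and independent of the steps. Let $v$ denote a generic step of Algorithm 1, and define
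$$\mathsf{Pass}=\{X\in A,\ X+v_b\in A\text{ for all }b\}.$$
The error set is $\mathcal E=\{x:|x_{j_0}|>t\}$ under (I) with target $j_0$. Under (S) it is $\mathcal E=\{x:\#\{j:|x_j|>t\}\ge m\}$. We must show that
$$\mathbb P(\mathsf{Pass},\,X\in\mathcal E)\le\alpha\,\gamma(A).\tag{3}$$

Choose $B_0\ge3$ so that $B\ge2K_1\log B$ for all $B\ge B_0$. For $C$ large enough, we then have
$$\tau\le1,\qquad pm\le\tfrac12,\qquad2p\log B\le1,\qquad\text{and, under (S),}\quad t^2\ge16\log(s/m).\tag{4}$$
These conditions are in force for the rest of the appendix.

Write
$$\Lambda(y,v)=\frac{\varphi(y+v)}{\varphi(y)}=e^{-\langle y,v\rangle-\|v\|^2/2},$$
and let $v^{(j)}$ be $v$ with its $j$th coordinate set to zero. Given a measurable function $G(y,v)\ge0$, put $L(y)=\mathbb E\,G(y,v)$. Call the step $v$ *$j$-light from $x$* if, at $y=x+v$,
$$\Lambda(y,-v^{(j)})\le G(y,-v^{(j)})\qquad\text{and}\qquad L(y)\le D.\tag{5}$$
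Let $\mathcal R_G$ be the set of $x$ such that, for every $j$ and both signs,
$$\mathbb P(v\text{ is }j\text{-light from }x\mid v_j=\pm\tau)\ge\tfrac14.$$

The following three lemmas are proved in Sections A.4–A.6.

**Lemma 3 (Errors at points with light steps).** *For every $G$, we have $\mathbb P(\mathsf{Pass},\,X\in\mathcal E\cap\mathcal R_G)\le\frac\alpha2\gamma(A)$.*

**Lemma 4 (Light steps from the labels).** *If $sp\tau^2\le\frac14\log B$, there is a $G$ with $\mathbb P(\mathsf{Pass},\,X\notin\mathcal R_G)\le\frac\alpha2\gamma(A)$.*

**Lemma 5 (Light steps from the selection probability).** *Let $\kappa=1+\log(4/\alpha)$. If $1\le\ell\le s$ and $p\tau^2\sqrt{s\ell}\le1/(24\kappa)$, there is a $G$ with $\gamma(\mathcal R_G^c)\le\frac\alpha2e^{-\ell}$.*

Since $mt^2\ge C^2\Delta$, we have
$$p\tau^2\le\frac{K_1K_2^2}{C^2B\Delta}.$$
Take $C$ large and distinguish three cases.

- If $\Delta=s/(B\log B)$, Lemma 4 applies. Together with Lemma 3 it gives (3).
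- If $\Delta=\sqrt{s\ell}/B$, then $\sqrt{s\ell}\le s/\log B$, so $\ell\le s$ and Lemma 5 applies. Together with Lemma 3 and $\gamma(A)\ge e^{-\ell}$ it gives (3).
- If $\Delta=\ell$, then $\gamma(\mathcal E)\le e^{-t^2/2}$ under (I), and $\gamma(\mathcal E)\le(es/m)^me^{-mt^2/2}$ under (S). Each bound is at most $\alpha e^{-\ell}$, which gives (3).

Finally, when $A=\mathbb R^s$ every label is one, so $\operatorname{Len}=2t$. ∎

### A.4 Proof of Lemma 3

**Weights.** We first construct $w:\mathbb R^s\to[0,1]^s$ with three properties:

1. $\sum_jw_j(x)\le2m$ for all $x$.
2. $w_j(x)\le e^{\tau t/4}w_j(y)$ whenever $\|x-y\|_\infty\le\tau$.
3. $\sum_{j:|x_j|>t/2}w_j(x)\ge m$ for all $x\in\mathcal E$.

Under (I), take $w_j=\mathbf 1\{j=j_0\}$. Under (S), take
$$w_j(x)=\min\{1,e^{t(|x_j|-h(x))/8}\},$$
where $h(x)$ is the smallest $h\ge t$ for which these weights sum to at most $2m$. Property 1 holds by definition. If $\|x-y\|_\infty\le\tau$, then $h(y)\le h(x)+\tau$, which gives property 2.

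For property 3, let $x\in\mathcal E$. If $h(x)=t$, the coordinates with $|x_j|>t$ have weight one, and there are at least $m$ of them. If $h(x)>t$, the weights sum to exactly $2m$ by continuity. The coordinates with $|x_j|\le t/2$ contribute at most $se^{-t^2/16}\le m$ to that sum.

**A count that is large on the error set.** Define
$$Y(x,v)=\sum_{j:|x_j|>t/2}w_j(x)\,\mathbf 1\{v_j=-\tau\operatorname{sign}(x_j),\ v\text{ is }j\text{-light from }x\}.$$
For $x\in\mathcal E\cap\mathcal R_G$, property 3 gives $\mathbb EY(x,v)\ge pm/8$. Dropping the lightness condition and using the independence of the coordinates gives
$$\mathbb EY(x,v)^2\le pm+(pm)^2\le2pm.$$
By Chebyshev's inequality, for such $x$,
$$\mathbb P\Big(\sum_bY(x,v_b)<\frac{Bpm}{16}\Big)\le\frac{512}{Bpm}=\frac\alpha4.\tag{6}$$

**The count is small on average.** Substituting $y=x+v$ gives
$$\mathbb E[\mathbf 1_A(X+v)Y(X,v)]=\int_A\mathbb E\big[\Lambda(y,-v)\,Y(y-v,v)\big]\,d\gamma(y).$$
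Suppose that the $j$th term of $Y(y-v,v)$ is nonzero, and put $x=y-v$. Then $y_jv_j=-\tau|x_j|+\tau^2$, so
$$\Lambda(y,-v)=\Lambda(y,-v^{(j)})\,e^{-\tau|x_j|+\tau^2/2}\le2e^{-\tau t/2}\,G(y,-v^{(j)}).$$
With property 2, this yields
$$\Lambda(y,-v)Y(y-v,v)\le2e^{-\tau t/4}\,\mathbf 1\{L(y)\le D\}\sum_jw_j(y)\,\mathbf 1\{v_j\ne0\}\,G(y,-v^{(j)}).$$

The variables $v_j$ and $v^{(j)}$ are independent. By the symmetry of $v$ and $p\le1/2$,
$$\mathbb E\,G(y,-v^{(j)})=\mathbb E[G(y,v)\mid v_j=0]\le2L(y).$$
By property 1, the integrand above is therefore at most $8pmDe^{-\tau t/4}$. Summing over $b$ and applying Markov's inequality gives
$$\mathbb P\Big(\mathsf{Pass},\ \sum_bY(X,v_b)\ge\frac{Bpm}{16}\Big)\le128De^{-\tau t/4}\gamma(A)=\frac\alpha4\gamma(A).$$
Adding (6), integrated over $A\cap\mathcal E\cap\mathcal R_G$, proves the lemma. ∎

### A.5 Proof of Lemma 4

Take
$$G(y,v)=\min\{\Lambda(y,v),B\}\,\mathbf 1\{\|v\|^2\le2\log B\},\qquad D_0=12/\alpha.$$

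**If $L(x)\le D_0$, then $x\in\mathcal R_G$.** Fix $j$, condition on $v_j=\pm\tau$, and write $u=v^{(j)}$. Then
$$\Lambda(x+v,-u)=e^{\langle x,u\rangle+\|u\|^2/2}.$$
By symmetry, $\langle x,u\rangle\le0$ with probability at least $1/2$. Since $\mathbb E\|u\|^2\le\frac14\log B$, we have $\|u\|^2>2\log B$ with probability at most $1/8$. The first condition in (5) thus holds with probability at least $3/8$.

For the second condition, let $v'$ be a possible value of a step with $\|v'\|^2\le2\log B$. The identity $\Lambda(x+v,v')=\Lambda(x,v')e^{-\langle v,v'\rangle}$ gives
$$G(x+v,v')\le G(x,v')\big(1+e^{-\langle v,v'\rangle}\big).$$
The vector $v'$ has $\|v'\|^2/\tau^2$ nonzero coordinates, and $\cosh(\tau^2)-1\le\tau^4$. By (4),
$$\mathbb E\big[e^{-\langle v,v'\rangle}\mid v_j\big]\le e^{\tau^2}(1+p\tau^4)^{\|v'\|^2/\tau^2}\le e^{1+2p\log B}\le e^2.$$
Averaging over $v'$ gives $\mathbb E[L(x+v)\mid v_j]\le9L(x)\le D/8$. So the second condition fails with probability at most $1/8$, and $x\in\mathcal R_G$.

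**The event $L(X)>D_0$ rarely passes.** Let $W=B^{-1}\sum_bG(X,v_b)$. Given $X=x$, it has mean $L(x)$. Its variance is at most $L(x)$, because $0\le G\le B$. If $L(x)>D_0$, Chebyshev's inequality gives
$$\mathbb P(W<D_0/2\mid X=x)\le4/D_0.$$
On the other hand,
$$\mathbb E[\mathbf 1_{\mathsf{Pass}}W]\le\mathbb E[\mathbf 1_A(X+v)\Lambda(X,v)]=\gamma(A).$$
Combining these two bounds with Markov's inequality,
$$\mathbb P(\mathsf{Pass},\,L(X)>D_0)\le\Big(\frac4{D_0}+\frac2{D_0}\Big)\gamma(A)=\frac\alpha2\gamma(A).\qquad∎$$

### A.6 Proof of Lemma 5

Let $T=2+\sqrt{\log(s/\ell)}$, and let $[y]$ denote $y$ with each coordinate clipped to $[-T,T]$. Take $G(y,v)=e\,\Lambda([y],v)$. With
$$\psi_0(z)=e^{-\tau^2/2}\cosh(\tau z),\qquad\psi(z)=\min\{\psi_0(z),\psi_0(T)\},$$
we have $L(y)=e\prod_i(1-p+p\psi(y_i))$. Define
$$\Psi(x)=\sum_i(\psi(x_i)-1),\qquad N(x)=\#\{i:|x_i|>T-1\}.$$

**If $p\Psi(x)\le1$ and $p\tau^2N(x)\le1/8$, then $x\in\mathcal R_G$.** Condition on $v_j=\pm\tau$, and write $u=v^{(j)}$ and $y=x+v$. The map $z\mapsto z-[z]$ is 1-Lipschitz and vanishes on $[-T,T]$. Therefore
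$$\log\frac{\Lambda(y,-u)}{\Lambda([y],-u)}=\langle y-[y],u\rangle\le\langle x-[x],u\rangle+\sum_iu_i^2\,\mathbf 1\{|x_i|>T-1\}.$$
The first term on the right is nonpositive with probability at least $1/2$. The second exceeds one with probability at most $1/8$. The first condition in (5) thus holds with probability at least $3/8$.

For $i\ne j$, we have $\mathbb E\psi_0(x_i+v_i)=(1-p+p\cosh(\tau^2))\psi_0(x_i)$. Concavity of the minimum gives
$$\mathbb E\psi(x_i+v_i)\le(1+p\tau^4)\psi(x_i).$$
Also $\psi(x_j+v_j)\le e\,\psi(x_j)$, because $\log\psi$ is $\tau$-Lipschitz. Since $p^2\tau^4s\le1$ by hypothesis,
$$\mathbb E[L(x+v)\mid v_j]\le e^2\exp\big\{(1+p\tau^4)\,p\Psi(x)+p^2\tau^4s\big\}\le e^5\le D/8.$$
So the second condition in (5) fails with probability at most $1/8$, and $x\in\mathcal R_G$.

**Both inequalities hold with high probability.** We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. If $\xi_i\le b$ are independent, $b>0$ and $\sum_i\mathbb E\xi_i^2\le V$, then with probability at least $1-e^{-\lambda}$,
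$$\sum_i(\xi_i-\mathbb E\xi_i)\le\sqrt{2V\lambda}+b\lambda/3.$$
Take $\lambda=\kappa\ell$, so that $e^{-\lambda}\le\frac\alpha4e^{-\ell}$.

First let $\xi_i=\psi(X_i)-1$ with $X\sim\gamma$. We have $\mathbb E\psi_0(X_i)=1$ and $\mathbb E\psi_0(X_i)^2=\cosh(\tau^2)$. Moreover $\psi_0(T)\ge1$, because $T\ge2$ and $\tau\le1$. Hence $\mathbb E\xi_i\le0$ and $\mathbb E\xi_i^2\le\tau^4$. Using $\sqrt r\le(1+r)/2$,
$$\xi_i\le\cosh(\tau T)-1\le\tau^2e^T\le13\tau^2\sqrt{s/\ell}.$$
Bernstein's inequality gives $\Psi(X)\le6\kappa\tau^2\sqrt{s\ell}$, except with probability at most $e^{-\lambda}$.

Next let $\xi_i=\mathbf 1\{|X_i|>T-1\}$, whose mean is at most $e^{-(T-1)^2/2}\le\sqrt{\ell/s}$. Since $\ell\le\sqrt{s\ell}$, Bernstein's inequality gives $N(X)\le3\kappa\sqrt{s\ell}$, except with probability at most $e^{-\lambda}$.

Under the hypothesis $p\tau^2\sqrt{s\ell}\le1/(24\kappa)$, these two bounds imply $X\in\mathcal R_G$. Therefore $\gamma(\mathcal R_G^c)\le2e^{-\lambda}\le\frac\alpha2e^{-\ell}$. ∎
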